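# Optimal Hierarchical Tree Clustering of Noisy Bounded-Degree Ultrametrics in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the NP-hard problem of finding a closest integer-valued ultrametric for given dissimilarity data. Known exact algorithms are efficient when the total error is small. We give an algorithm that returns an optimal solution on every input and runs in expected polynomial time on noisy ultrametrics of bounded degree, even if a constant fraction of all distances is wrong. The errors must be independent and centered, with a constant margin. If they have light tails, the tree may have any shape and depth, and the result holds in the $\ell_p$ norm for every fixed integer $p$, including least squares. In the $\ell_1$ norm, an adversary may choose the sizes of the errors if the cluster sizes grow exponentially with the level. The bottom clusters may be arbitrarily small, so the optimum generally differs from the hidden tree. For $\ell_1$, dropping any one of the assumptions makes the problem intractable unless NP $\subseteq$ BPP.

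## 1. Introduction

A hierarchical clustering explains pairwise dissimilarities by a rooted tree, and a basic task is to find the tree that explains them best. Guo, Hartung, Komusiewicz, Niedermeier, and Uhlmann [16] set out to solve this task with a proof of optimality on realistic inputs. They gave data reduction rules and a search tree of size $O(3^k)$, where $k$ is the total error. They then tested their methods on randomly perturbed ultrametrics with $n$ elements and saw the running time explode at $k\approx n$.

Measured data lie far beyond this point. If every measurement is wrong with constant probability, then $k$ is of order at least $n^2$. We show that, for trees of bounded degree, provably optimal solutions can still be found efficiently in this regime.

**Hierarchical Tree Clustering.** Let $X$ be a set of $n\ge2$ elements and fix an integer $p\ge1$.

**Definition 1.** *An $M$-level ultrametric assigns to each pair of distinct elements a value $W(x,y)\in\{1,\dots,M+1\}$ such that $W(x,y)\le\max\{W(x,z),W(y,z)\}$ for all distinct $x,y,z$. Its $t$-clusters are the maximal sets in which all distances are at most $t$. It has degree at most $\Delta$ if, for $1\le t\le M$, every $(t+1)$-cluster consists of at most $\Delta$ $t$-clusters.*

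The degree does not restrict the sizes of the 1-clusters. We consider the following problem.

> **Input:** A set $X$, a number $M\ge1$, and an integer $D(x,y)$ for each pair of elements.
> **Task:** Find an $M$-level ultrametric $W$ minimizing $\mathrm{cost}(W):=\sum_{xy}|D(x,y)-W(x,y)|^p$.

For $p=1$ and data in $\{1,\dots,M+1\}$, this is $M$-Hierarchical Tree Clustering, and the case $M=1$ is Cluster Editing. The solution $W$ may have any degree. Throughout, $N$ is an upper bound on $n$, on $M$, and on all possible values $|D(x,y)|$.

**Definition 2.** *Let $\Delta\ge2$, $B\ge1$, and $0<\varepsilon\le1$. A $(\Delta,B,\varepsilon)$-perturbed instance is $D=U+\eta$, where the planted $M$-level ultrametric $U$ has degree at most $\Delta$ and the errors $\eta_{xy}$ are independent random integers. They need not be identically distributed. Every pair satisfies*

- **(center)** $\mathbb E\big[|\eta_{xy}\pm1|^p-|\eta_{xy}|^p\big]\ge\varepsilon$ *for both signs.*

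*In addition, at least one of the following holds:*

- **(tails)** $\mathbb E\exp(|\eta_{xy}|^p/B)\le2$ *for every pair;*
- **(growth)** $p=1$, *and for $1\le t\le M$ every $t$-cluster of $U$ has at least $2^{t/B-1}$ elements.*

*If $p=1$, an adversary may then inspect the instance and replace each $D(x,y)$ by any integer between $D(x,y)$ and $U(x,y)$.*

Condition (center) says that the true distance minimizes the expected loss, with margin $\varepsilon$. For $p=1$, overestimates and underestimates may each have probability $(1-\varepsilon)/2$, so 99% of the entries may be wrong. For $p=2$, the condition is $|\mathbb E\eta_{xy}|\le(1-\varepsilon)/2$. The size bound in (growth) holds with $B=1$ if every cluster above level 1 has at least two children, and with $B=M$ for every tree.

Optimizing is different from recovering $U$. If $\{x,y\}$ is a 1-cluster of $U$ and $D(x,y)=2$, then raising $U(x,y)$ gives a cheaper ultrametric. A complete binary tree with constant-rate errors $\pm1$ can therefore typically be improved in $\Omega(n)$ places.

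**Related Work.** The $\ell_1$ problem is NP-hard [18]. Ailon and Charikar [1] gave an $(M+2)$-approximation, and constant factors are now known [7, 2]. Cao and Chen [6] improved the kernel and the search tree of [16]. Recent kernels and fixed-parameter algorithms count the changed entries instead [12, 4]. None of these exact algorithms has a polynomial time bound when the parameter is of order $n^2$.

Work on noisy hierarchies, such as [3, 10], recovers sufficiently large planted clusters. It does not compute a closest ultrametric. For a single level, Mathieu and Schudy [21] obtain near-optimal solutions, and exact ones when all clusters have size $\Omega(\sqrt n)$; see also [20]. The closest result in spirit is that of Braverman and Mossel [5]. They compute, with high probability, an optimal ranking from noisy comparisons, although it differs from the planted one. We know of no comparable result for hierarchical clustering.

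We use several known ideas. Exact algorithms with polynomial expected time on planted instances appear in [9, 8], and our adversary is of the type studied in [11]. Guédon and Vershynin [15] show that semidefinite solutions stay close to a planted flat clustering. Meilă [22] obtains certificates by optimizing over all cheap points of a relaxation. Fixing part of a clustering by an improving map is standard in work on partial optimality [19]. Dynamic programming over a small family of cuts was used for Cluster Editing in [13].

**Our Results.** We give a deterministic algorithm that finds a closest ultrametric on every input. On $(\Delta,B,\varepsilon)$-perturbed instances, its expected running time is
$$2^{(\Delta B/\varepsilon)^{O(1)}}\cdot N^{O(1)}$$
(Theorem 2). The hidden constants depend only on $p$, and the algorithm is not told $\Delta$, $B$, or $\varepsilon$. The total error $k$ has disappeared from the exponent. The model affects only the running time, so the output is optimal even if the data do not follow it.

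The main tool is a new data reduction rule. With high probability, it splits a perturbed instance into independent parts, and each nontrivial part has only $(\Delta B/\varepsilon)^{O(1)}+O((\log N)^{10/9})$ elements (Theorem 1). A pruned search tree solves these parts in time subexponential in their size.

Finally, for $p=1$ we show that the degree bound is needed, that (tails) and (growth) cannot both be dropped, and that the error probability $1/2$ is the exact threshold, unless NP $\subseteq$ BPP (Theorem 3).

**Basic Notation.** A sum over $xy$ ranges over unordered pairs of distinct elements. We write $[\,\cdot\,]$ for an indicator, $z^+$ for $\max\{z,0\}$, and $\triangle$ for the symmetric difference. A *subinstance* $(S,T)$, with $\emptyset\ne S\subseteq X$ and $0\le T\le M$, asks for a closest $T$-level ultrametric on $S$. Its optimal cost is $\mathrm{opt}(S,T)\le N^{O(1)}$. If $T=0$, it has only one solution and is called *trivial*.

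**A Semidefinite Relaxation.** Fix a subinstance $(S,T)$ with $T\ge1$, and let
$$a^t_{xy}:=|D(x,y)-t-1|^p-|D(x,y)-t|^p .$$
Let $\mathcal Z$ be the set of tuples $Z=(Z^1,\dots,Z^T)$ of positive semidefinite $S\times S$ matrices with nonnegative entries and unit diagonal. Define
$$\mathrm{cost}(Z):=\sum_{xy}\Big(|D(x,y)-T-1|^p-\sum_{t=1}^T a^t_{xy}Z^t_{xy}\Big).$$
A solution $W$ is *encoded* by $Z^t_{xy}=[W(x,y)\le t]$. This point lies in $\mathcal Z$, and by telescoping it has the same cost as $W$.

Given a system of rational affine inequalities $g_i(Z)\le0$, one can in polynomial time either

- *refute* it, that is, correctly report that it has no solution in $\mathcal Z$, or
- return some $Z\in\mathcal Z$ with $g_i(Z)\le1$ for all $i$.

To do so, minimize the convex function $\max_i g_i$ over $\mathcal Z$ within additive error $1/2$ by the ellipsoid method [14]. The method applies because, in the off-diagonal coordinates, $\mathcal Z$ lies in the unit cube and contains the ball of radius $1/4$ around the all-$\frac12$ point.

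## 2. A Pruned Search Tree Strategy

We use the relaxation to list the sets that can be unions of sibling clusters in a cheap solution. We then assemble the best tree from these sets. Let $Z^{T+1}$ denote the all-ones matrix, and fix an order of $S$.

**Procedure:** *Search*$(S,T)$. For $k=0,1,2,\dots$ do the following.

1. For each $1\le t\le T$, grow a binary search tree. A node at depth $i$ is a partition $(I,O)$ of the first $i$ elements of $S$, and its children add the next element to $I$ or to $O$. Discard a node if the system
$$\mathrm{cost}(Z)\le k,\qquad \sum_{x\in I,\,y\in O}Z^t_{xy}\le0,\qquad \sum_{xy\subseteq I}(1-Z^{t+1}_{xy})\le0\tag{1}$$
is refuted. Let $\mathcal F_t$ be the family of sets $I$ surviving at depth $|S|$.
2. Put $\mathrm{val}(I,0)=\mathrm{val}(\emptyset,t)=0$. For $I\ne\emptyset$ and $t\ge1$, put $\mathrm{val}(I,t)=-\infty$ if $I\notin\mathcal F_t$, and otherwise
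$$\mathrm{val}(I,t)=\max_{K\in\mathcal F_t,\ \emptyset\ne K\subseteq I}\Big(\sum_{xy\subseteq K}a^t_{xy}+\mathrm{val}(K,t-1)+\mathrm{val}(I\setminus K,t)\Big).$$
3. If $\mathrm{val}(S,T)$ is finite, the maximizers $K$ are the clusters of a solution of cost $\sum_{xy}|D(x,y)-T-1|^p-\mathrm{val}(S,T)$. Return this solution if its cost is at most $k$.

**Proposition 1.** *Search stops at $k=\mathrm{opt}(S,T)$ with an optimal solution. If at most $F$ nodes survive at each depth of each search tree, it takes $F^2\cdot N^{O(1)}$ time.*

*Proof.* It cannot stop at a smaller $k$. Let $k=\mathrm{opt}(S,T)$ and let $W$ be optimal. Suppose that $I$ is a union of $t$-clusters of $W$ inside one $(t+1)$-cluster. Then the encoding of $W$ satisfies (1) at $(I,S\setminus I)$ and at all its ancestors, so $I\in\mathcal F_t$. Hence the recurrence can choose exactly the clusters of $W$. For each $k$, it has at most $TF$ states, with at most $F$ choices each. □

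## 3. Data Reduction by Certified Splits

Our rule proves that a proposed set $C$ is a top-level cluster of every optimal solution. It checks, for each element, that misplacing this element with respect to $C$ loses more than it gains.

Let $(S,T)$ be a nontrivial subinstance, $s:=|S|$, $b:=\lceil s^{0.1}\rceil$, and $\emptyset\ne C\subseteq S$. Put $\mathrm{opp}(x):=S\setminus C$ for $x\in C$, and $\mathrm{opp}(x):=C$ for $x\in S\setminus C$. The following functions are affine on $\mathcal Z$:
$$m_x(Z):=\sum_{y\in C}\big|Z^T_{xy}-[x\in C]\big|,$$
$$\Lambda_x(Z):=[x\in C]\sum_{y\in C\setminus\{x\}}\min\{a^T_{xy},b\}\,(1-Z^T_{xy})-\sum_{t=1}^T\sum_{y\in \mathrm{opp}(x)}a^t_{xy}Z^t_{xy}.$$

**Reduction Rule 1.** *Let $k\ge\mathrm{opt}(S,T)$. Suppose that for every $x\in S$ the system*
$$\mathrm{cost}(Z)\le k,\qquad m_x(Z)\ge\frac{|C|}2,\qquad \Lambda_x(Z)\le\frac b{|C|}\sum_{y\in S}m_y(Z)\tag{2}$$
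*is refuted. Then fix all distances between $C$ and $S\setminus C$ to $T+1$, and replace $(S,T)$ by $(C,T-1)$ and, if $C\neq S$, by $(S\setminus C,T)$.*

**Lemma 1.** *Rule 1 is correct: if it applies, then $C$ is a $T$-cluster of every optimal solution.*

*Proof.* Let $W$ be optimal, with encoding $Z$. Call a $T$-cluster of $W$ *major* if it contains more than half of $C$. There is at most one. Call $x\in C$ *misplaced* if its cluster is not major, and call $x\notin C$ misplaced if its cluster is major. Let $R$ be the set of misplaced elements. If $R=\emptyset$, then $C$ is a $T$-cluster, so suppose that $R\ne\emptyset$.

Every $x\in R$ has $m_x(Z)\ge|C|/2$. Since (2) has no solution, it follows that $\Lambda_x(Z)>b|R|/2$ for every $x\in R$.

Let $W'$ equal $\min\{W,T\}$ inside $C$, equal $W$ inside $S\setminus C$, and equal $T+1$ between the two sets. This is a solution, and
$$\mathrm{cost}(W)-\mathrm{cost}(W')=\sum_{xy\subseteq C}a^T_{xy}(1-Z^T_{xy})-\sum_{t=1}^T\sum_{x\in C,\,y\notin C}a^t_{xy}Z^t_{xy}.$$
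A pair contributing to the second sum lies in one $T$-cluster, so it has exactly one misplaced element. A pair contributing to the first sum has one or two. As $\min\{a,b\}\le a$ and $2\min\{a,b\}\le a+b$, we get
$$\mathrm{cost}(W)-\mathrm{cost}(W')\ge\sum_{x\in R}\Lambda_x(Z)-b\binom{|R|}2>0 .$$
This contradicts the optimality of $W$. □

**Finding a Split.** The next procedure proposes the set $C$. Correctness does not depend on its choice.

**Procedure:** *Candidate*$(S,T)$.

1. Find the first $k=0,1,\dots$ for which "$\mathrm{cost}(Z)\le k$" is not refuted. This gives $Z\in\mathcal Z$ with $\mathrm{cost}(Z)\le\mathrm{opt}(S,T)+1$.
2. Among the sets $C_x:=\{y\mid Z^T_{xy}\ge1/2\}$, choose a set $C_0$ with
$$|C_0|\ge s^{0.99}\quad\text{and}\quad\sum_{y\in C_0,\,z\in S}\big|Z^T_{yz}-[z\in C_0]\big|\le s^{1.7}.$$
3. Return $C:=\{x\in S\mid\sum_{y\in C_0\setminus\{x\}}\mathrm{clip}(a^T_{xy})>0\}$, where clip maps a number to the nearest point of $[-b,b]$.

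The procedure *fails* if there is no such $C_0$ or if $C=\emptyset$.

**The Complete Algorithm.** Rule 1 needs a good upper bound $k$. We obtain it by first solving the two parts and justifying the split afterwards. The algorithm works in rounds $L=2,4,8,\dots$. Round $L$ calls the following procedure on $(X,M)$, and the first round that is not aborted gives the output.

**Procedure:** *Solve*$(S,T)$.

1. If $T=0$, return the only solution.
2. If $|S|\le L$, return *Search*$(S,T)$. Abort the round as soon as more than $2^{L^{0.85}}$ nodes survive at one depth of a search tree.
3. Otherwise, let $C:=$ *Candidate*$(S,T)$. Abort the round if this fails.
4. Recursively solve $(C,T-1)$ and, if $C\ne S$, also $(S\setminus C,T)$. Join the results at distance $T+1$ to a solution $V$.
5. If Rule 1 applies to $C$ with $k=\mathrm{cost}(V)$, return $V$. Otherwise, abort the round.

**Proposition 2.** *The algorithm returns a closest ultrametric on every input. Round $L$ takes $2^{O(L^{0.85})}N^{O(1)}$ time, of which only $N^{O(1)}$ is spent outside Search.*

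*Proof.* By induction, $V$ is a cheapest solution that has $C$ as a $T$-cluster. If it is returned, it is optimal by Lemma 1. A round with $L^{0.85}\ge n$ is never aborted. For fixed $T$, the sets $C$ chosen in one round are nonempty and disjoint, so there are at most $nM$ splits. The time bound now follows from Proposition 1. □

## 4. Randomly Perturbed Ultrametrics

Fix a $(\Delta,B,\varepsilon)$-perturbed instance. Given a size parameter $r$, the notation $\tilde O$ hides factors $(\Delta B\varepsilon^{-1}\ln r)^{O(1)}$. Let $r_0:=(\Delta B/\varepsilon)^c$. We choose $c=c(p)$ so large that each of the finitely many such factors below is at most $r^{0.001}$ whenever $r\ge r_0$.

We use Hoeffding's inequality, the bounded differences inequality, and the following fact [23, Theorem 4.4.5 and Corollary 4.4.8]. If an $m\times m'$ matrix $\Xi$ has independent mean-zero entries bounded by $O(Q)$, then its spectral norm satisfies
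$$\mathbb E\|\Xi\|^2=O(Q^2(m+m')).\tag{3}$$
The same holds for symmetric matrices whose entries on and above the diagonal have these properties.

**Regular Bundles.** A *bundle* is a nontrivial subinstance $(S,T)$ in which $S$ is a union of $T$-clusters of $U$ inside one $(T+1)$-cluster. The restriction of $U$ to $S$ is then a solution. We call its clusters *planted* and denote its encoding by $P$. For $Z\in\mathcal Z$, put
$$f^t_{xy}:=|Z^t_{xy}-P^t_{xy}|\in[0,1],\qquad\|Z-P\|_1:=\sum_{t,\,xy}f^t_{xy}.$$
Let $w^t_{xy}:=a^t_{xy}$ if $P^t_{xy}=1$, and $w^t_{xy}:=-a^t_{xy}$ otherwise. Then
$$\mathrm{cost}(Z)-\mathrm{cost}(P)=\sum_{t,\,xy}w^t_{xy}f^t_{xy}.\tag{4}$$

When $t$ is fixed, we write $Z^t_{xy}=\langle v_x,v_y\rangle$ with unit vectors $v_x$. Let $J$ be a nonempty subset of a planted $t$-cluster, let $\bar v$ be the mean of its vectors, and let $F_J:=\sum_{xy\subseteq J}f^t_{xy}$. Then
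$$\sum_{y\in J}\|v_y-\bar v\|^2=\frac1{|J|}\sum_{y,z\in J}(1-Z^t_{yz})=\frac{2F_J}{|J|}.\tag{5}$$

Let $r\ge\max\{|S|,r_0\}$. Put $H:=\lceil4B\ln r\rceil$ if (tails) holds. Otherwise put $H:=T$, which is at most $B(1+\log_2r)$ by (growth). In both cases, $H$ and $Q:=(H+1)^p$ are $\tilde O(1)$.

**Definition 3.** *The bundle is $r$-regular if there are numbers $u^t_{xy}=u^t_{yx}\in[-Q,Q]$, with $u^t_{xx}=1$, such that:*

- **(a)** $\sum_{t,xy}(u^t_{xy}-w^t_{xy})^+\le r^{0.91}$, *and $u^t_{xy}=1$ whenever $U(x,y)-t>H$.*
- **(b)** $\sum_{y\in A}u^t_{xy}\ge\varepsilon|A|/4$ *for all $x\in S$, all $1\le t\le T$, and all planted $t$-clusters $A$ with $|A|\ge r^{0.92}$.*
- **(c)** *Every $Z\in\mathcal Z$ with $\mathrm{cost}(Z)\le\mathrm{cost}(P)+1$ satisfies $\|Z-P\|_1\le r^{1.6}$.*

The bound in (c) does not depend on the number of levels. The usual spectral estimate loses $r^{1.5}$ per level, which is useless for deep trees. We avoid this loss by a heavy path decomposition.

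**Lemma 2.** *For $r\ge\max\{|S|,r_0\}$, a bundle $(S,T)$ is $r$-regular with probability at least $1-3N^3\exp(-r^{0.9})$, whatever the adversary does.*

*Proof.* We define $u$ from the errors before the adversary acts, and then prove the three properties in turn.

*Construction and property (a).* Consider a pair $xy$ and a level $t$. If $t\ge U(x,y)$, put $j:=t-U(x,y)+1$ and $\sigma:=1$. Otherwise, put $j:=U(x,y)-t$ and $\sigma:=-1$. Then $1\le j\le T$, and before the adversary acts,
$$w^t_{xy}=g_j(\sigma\eta_{xy}),\qquad\text{where } g_j(z):=|j-z|^p-|j-1-z|^p .$$
By convexity, $g_j(z)$ is nondecreasing in $j$. Also, $g_j(z)\ge1$ for integers $z<j$, and (center) says that $\mathbb E g_1(\pm\eta_{xy})\ge\varepsilon$. For $p=1$ we have $g_j(z)=1-2[z\ge j]$, so the adversary can only increase $w$.

Call a pair *wild* if (tails) holds and $|\eta_{xy}|>H$. Define
$$u^t_{xy}:=\begin{cases}g_1(\sigma\eta_{xy})&\text{if $xy$ is not wild and } j\le H,\\ 1&\text{otherwise.}\end{cases}$$
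Then $|u^t_{xy}|\le Q$, and $u^t_{xy}\le w^t_{xy}$ for all pairs that are not wild. Let $Y_{xy}:=|\eta_{xy}|^p\,[xy\text{ is wild}]$. For a wild pair, telescoping gives
$$\sum_t(u^t_{xy}-w^t_{xy})^+\le\sum_{j=1}^{|\eta_{xy}|}\big(1-g_j(|\eta_{xy}|)\big)=|\eta_{xy}|+|\eta_{xy}|^p\le2Y_{xy}.$$
Under (tails), we have $\mathbb E\,e^{Y_{xy}/(2B)}\le1+2e^{-H/(2B)}\le1+2r^{-2}$. Otherwise $Y_{xy}=0$. Hence $\mathbb E\exp(\sum_{xy}Y_{xy}/(2B))\le e$. By Markov's inequality, $2\sum_{xy}Y_{xy}\le4B(r^{0.9}+1)\le r^{0.91}$, except with probability $\exp(-r^{0.9})$. This proves (a).

The same estimate gives $\mathbb EY_{xy}\le4Br^{-2}$. Since $g_1(\sigma\eta_{xy})\le2^pY_{xy}$ for wild pairs,
$$\mathbb Eu^t_{xy}\ge\varepsilon-2^p\,\mathbb EY_{xy}\ge\varepsilon/2.\tag{6}$$

*Property (b).* By (6) and Hoeffding's inequality, a given triple $(x,t,A)$ violates (b) with probability at most $\exp(-\varepsilon^2|A|/(32Q^2))\le\exp(-r^{0.9})$. There are at most $N^3$ triples.

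*Property (c).* Let $\Gamma:=\max_{Z\in\mathcal Z}\sum_{t,xy}(\varepsilon/4-u^t_{xy})f^t_{xy}$.

> *Claim.* $\mathbb E\Gamma=\tilde O(r^{1.5})$.

First assume the claim. One error $\eta_{xy}$ affects $u^t_{xy}$ on at most $2H$ levels, so it changes $\Gamma$ by at most $4HQ$. By the bounded differences inequality, $\Gamma\le\mathbb E\Gamma+2HQr^{1.45}$, except with probability $\exp(-r^{0.9})$. By (4) and (a),
$$\mathrm{cost}(Z)-\mathrm{cost}(P)\ge\tfrac\varepsilon4\|Z-P\|_1-\Gamma-r^{0.91}.$$
If the left side is at most 1, then $\|Z-P\|_1=\tilde O(r^{1.5})$. This proves (c).

It remains to prove the claim. Put $\xi^t_{xy}:=(1-2P^t_{xy})(\mathbb Eu^t_{xy}-u^t_{xy})$. For fixed $t$, these variables are independent, have mean zero, and are bounded by $2Q$. They vanish unless $t-H<U(x,y)\le t+H$. By (6),
$$\Gamma\le\max_{Z\in\mathcal Z}\Big(\sum_{t,xy}\xi^t_{xy}(Z^t_{xy}-P^t_{xy})-\tfrac\varepsilon4\|Z-P\|_1\Big).\tag{7}$$

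Consider the tree of planted clusters, with root $S$ at level $T+1$ and the singletons at level 0. Link each inner node to one largest child. This partitions the nodes into *heavy paths*. For a heavy path $\pi$, let $S_\pi$ be its top cluster. For $x\in S_\pi$, let $h_\pi(x)$ be the lowest level of a node of $\pi$ containing $x$. The cluster size at least doubles whenever one moves up from one heavy path to another. So each element lies in at most $\ell:=1+\log_2r$ of the sets $S_\pi$.

Assign each pair to the path $\pi$ containing its lowest common ancestor. Then $U(x,y)=\max\{h_\pi(x),h_\pi(y)\}$. For each $\pi$ and $t$, define
$$I:=\{x\in S_\pi\mid t-H<h_\pi(x)\le t+H\},\qquad J:=\{x\in S_\pi\mid h_\pi(x)\le t-H\}.$$
A pair assigned to $\pi$ with $\xi^t_{xy}\neq0$ lies inside $I$ or between $I$ and $J$. The set $J$ lies in one planted $t$-cluster. Moreover,
$$\sum_{\pi,t}|I|\le2H\ell r,\qquad\sum_{\pi,t}F_J\le\ell\,\|Z-P\|_1.\tag{8}$$

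Fix $\pi$ and $t$ with $I\ne\emptyset$. Let $\Xi_1$ and $\Xi_2$ be the $I\times I$ and $I\times J$ matrices with entry $\xi^t_{xy}$ for pairs assigned to $\pi$, and zero elsewhere. We bound the contribution of these pairs to the sum in (7).

On $I$, both $Z^t$ and $P^t$ are positive semidefinite with trace $|I|$. So the pairs inside $I$ contribute at most $\|\Xi_1\|\,|I|$.

Now suppose that $J\ne\emptyset$. For $x\in I$, the value $P^t_{xy}$ is the same for all $y\in J$. Thus $Z^t_{xy}-P^t_{xy}=c_x+\langle v_x,v_y-\bar v\rangle$ with $|c_x|\le1$. By (5), the pairs between $I$ and $J$ contribute at most
$$\sum_{x\in I}\Big|\sum_{y\in J}(\Xi_2)_{xy}\Big|+\|\Xi_2\|\sqrt{2|I|F_J/|J|}.$$
The first term has expectation $O(Q|I|\sqrt r)$. For the second term, let $\delta:=\varepsilon/(4\ell)$ and distinguish two cases.

**Case 1:** $|J|\le|I|$. Since $2F_J\le|J|^2$, the term is at most $\|\Xi_2\|\,|I|$.

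**Case 2:** $|J|>|I|$. By the inequality of arithmetic and geometric means, the term is at most $\delta F_J+\|\Xi_2\|^2|I|/(2\delta|J|)$.

Altogether, the contribution is at most $\delta F_J$ plus a random variable that does not depend on $Z$. By (3), this variable has expectation $\tilde O(|I|\sqrt r)$. Now sum over $\pi$ and $t$ and use (8). The terms $\delta F_J$ are absorbed by the last term of (7), and the rest has expectation $\tilde O(r^{1.5})$. □

**The Algorithm on Regular Bundles.** The next three lemmas are deterministic.

**Lemma 3.** *On an $r$-regular bundle, at most $2^{r^{0.85}}$ nodes survive at each depth of each tree grown by Search.*

*Proof.* Search only uses values $k\le\mathrm{opt}(S,T)\le\mathrm{cost}(P)$. For a surviving node $(I,O)$, some $Z\in\mathcal Z$ violates each inequality of (1) by at most 1. By (c), both sums in (1) are then at most $2r^{1.6}$ when evaluated at $P$.

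Let $A$ be a planted $(t+1)$-cluster with the largest intersection with $I$, and let $q:=|I\setminus A|$. Each element of $I$ is separated at level $t+1$ from at least $q$ others in $I$. Hence $q^2/2\le2r^{1.6}$, that is, $q\le2r^{0.8}$.

Each of the at most $\Delta$ children $A'$ of $A$ satisfies $|A'\cap I|\cdot|A'\cap O|\le2r^{1.6}$, so one of the two factors is at most $2r^{0.8}$. Thus, within $I\cup O$, the set $I$ differs from a union of children of $A$ in at most $2(\Delta+1)r^{0.8}$ elements. This leaves at most
$$r\cdot2^\Delta\cdot(r+1)^{2(\Delta+1)r^{0.8}}=2^{\tilde O(r^{0.8})}$$
possibilities for $I$. □

**Lemma 4.** *On an $s$-regular bundle with $s$ elements, Candidate returns a planted $T$-cluster with at least $s^{0.99}/2$ elements.*

*Proof.* The point $Z$ from step 1 satisfies $\|Z-P\|_1\le s^{1.6}$. Let $A(y)$ be the planted $T$-cluster of $y$. The sum in step 2 differs from $\sum_{y\in C_0}|A(y)\triangle C_0|$ by at most $2s^{1.6}$.

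First we show that step 2 succeeds. A largest planted $T$-cluster $A^*$ has at least $s/\Delta\ge s^{0.999}$ elements. Some $x\in A^*$ has $\sum_yf^T_{xy}\le2s^{0.601}$, and hence $|C_x\triangle A^*|\le4s^{0.601}$. So $|C_x|\ge s^{0.99}$, and the sum for $C_x$ is at most $2s^{1.6}+8s^{1.601}\le s^{1.7}$.

Now let $C_0$ be any set accepted in step 2. By averaging, some planted $T$-cluster $A$ satisfies $|A\triangle C_0|\le3s^{0.71}$. In particular, $|A|\ge s^{0.99}/2$. Since $Q\le b$, we have $\mathrm{clip}(w)\ge u-(u-w)^+$. By (a) and (b), every $x\in S$ satisfies
$$\sum_{y\in A\setminus\{x\}}\mathrm{clip}(w^T_{xy})\ge\varepsilon|A|/4-1-s^{0.91}\ge s^{0.98}.$$
In this sum, $a^T_{xy}=w^T_{xy}$ if $x\in A$, and $a^T_{xy}=-w^T_{xy}$ otherwise. Summing $\mathrm{clip}(a^T_{xy})$ over $C_0$ instead of $A$ changes the result by at most $3bs^{0.71}<s^{0.98}$. So step 3 returns $A$. □

**Lemma 5.** *Let $(S,T)$ be an $s$-regular bundle with $s$ elements, and let $C$ be a planted $T$-cluster with $|C|\ge s^{0.99}/2$. If $k\le\mathrm{cost}(P)$, then (2) is refuted for every $x\in S$.*

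*Proof.* Suppose that (2) is not refuted for $x$. Then some $Z\in\mathcal Z$ violates each inequality by at most 1. By (c), $\|Z-P\|_1\le s^{1.6}$, and so $\sum_ym_y(Z)\le2s^{1.6}$. Therefore
$$m_x(Z)\ge|C|/2-1\quad\text{and}\quad\Lambda_x(Z)\le 8s^{0.71}+1.\tag{9}$$

Let $S_t:=\mathrm{opp}(x)$ for $t<T$, and let $S_T:=\mathrm{opp}(x)\cup C$. Each $S_t$ is a union of planted $t$-clusters. The function $\Lambda_x$ is the sum over all $t$ and $y\in S_t\setminus\{x\}$ of $f^t_{xy}$ times either $w^t_{xy}$ or $\min\{w^t_{xy},b\}$. Using $Q\le b$, $f^t_{xx}=0$, and (a), we get
$$\Lambda_x(Z)\ge\sum_{t=1}^T\sum_{y\in S_t}u^t_{xy}f^t_{xy}-s^{0.91}.$$
For $y\in\mathrm{opp}(x)$ we have $U(x,y)=T+1$. So by (a), the levels $t\le T-H$ contribute only nonnegative terms. Fix one of the at most $H$ other levels. Call a planted $t$-cluster *large* if it has at least $s^{0.92}$ elements, and *small* otherwise.

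*Large clusters.* On a large cluster $A\subseteq S_t$, the value $P^t_{xy}$ does not depend on $y$. Hence $f^t_{xy}$ differs from its mean over $y\in A$ by at most $\|v_y-\bar v\|$. By (b), (5), and the Cauchy–Schwarz inequality,
$$\sum_{y\in A}u^t_{xy}f^t_{xy}\ge\frac\varepsilon4\sum_{y\in A}f^t_{xy}-Q\sqrt{2F_A}.$$
There are at most $s^{0.08}$ large clusters, so the subtracted terms total at most $2Qs^{0.88}$. The first term is nonnegative, and for $t=T$ and $A=C$ it equals $\frac\varepsilon4m_x(Z)$.

*Small clusters.* Let $S'$ be the union of the small clusters in $S_t$. Since $C$ is large, $x\notin S'$. Thus $f^t_{xy}=Z^t_{xy}$ for $y\in S'$, and
$$\sum_{y\in S'}f^t_{xy}\le\Big\|\sum_{y\in S'}v_y\Big\|=\Big(\sum_{y,z\in S'}Z^t_{yz}\Big)^{1/2}\le\big(s^{1.92}+2s^{1.6}\big)^{1/2}\le2s^{0.96}.$$

Summing over the levels gives
$$\Lambda_x(Z)\ge\tfrac\varepsilon4\big(|C|/2-1\big)-2HQ\big(s^{0.88}+s^{0.96}\big)-s^{0.91}\ge s^{0.98},$$
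which contradicts (9). □

**Size of the Parts and Running Time.** Let $L_0:=r_0+(20\ln N)^{10/9}$.

**Theorem 1.** *Let $L\ge L_0$. On a $(\Delta,B,\varepsilon)$-perturbed instance, round $L$ is aborted with probability at most $\exp(-L^{0.9}/2)$. In particular, except with this probability, the instance is split in $N^{O(1)}$ time into disjoint subinstances that are trivial or have at most $L$ elements. Their optimal solutions combine to a closest ultrametric, and given these solutions, all splits are certified in $N^{O(1)}$ time.*

*Proof.* There are at most $2^\Delta N^2$ bundles. By Lemma 2, every bundle $(S,T)$ is $\max\{L,|S|\}$-regular, except with probability
$$3\cdot2^\Delta N^5\exp(-L^{0.9})\le\exp(-L^{0.9}/2).$$
Assume that this holds. We show by induction that Solve does not abort on any bundle, and hence not on $(X,M)$.

If $|S|\le L$, this is Lemma 3. Otherwise, $C$ is a planted $T$-cluster by Lemma 4. So the recursive calls are on bundles or on trivial subinstances, and they return optimal solutions. The planted solution also has $C$ as a $T$-cluster, so $\mathrm{cost}(V)\le\mathrm{cost}(P)$. By Lemma 5, Rule 1 applies.

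The choice of each $C$ does not depend on any recursive result. All splits can therefore be made before Search is called, and Proposition 2 gives the time bounds. □

If all planted 1-clusters have more than $L_0$ elements, then with high probability only trivial parts remain. In that case data reduction alone solves the instance in polynomial time, even when $\Delta$ grows with $n$. For large $n$, this covers the trees of constant depth and degree at most $\lceil\ln n\rceil$ generated in [16], under independent errors with constant $B$ and $\varepsilon$.

**Theorem 2.** *For every fixed integer $p\ge1$, there is a deterministic algorithm that finds a closest $M$-level ultrametric on every input and has expected running time $2^{(\Delta B/\varepsilon)^{O(1)}}\cdot N^{O(1)}$ on $(\Delta,B,\varepsilon)$-perturbed instances.*

*Proof.* Correctness is Proposition 2. The rounds with $L<2L_0$ take $2^{O(L_0^{0.85})}N^{O(1)}$ time in total. This is within the bound, because $L_0^{0.85}\le r_0+O((\ln N)^{17/18})$.

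A round with $L\ge2L_0$ is run only if round $L/2$ was aborted. By Theorem 1, the expected time of these rounds is at most
$$N^{O(1)}\sum_L2^{O(L^{0.85})}\exp\big(-(L/2)^{0.9}/2\big)=N^{O(1)}.\qquad\square$$

**Limits of Tractability.** We now show that none of the assumptions can simply be removed.

**Theorem 3.** *Let $p=1$. Unless* NP $\subseteq$ BPP*, no algorithm running in $N^{O(1)}$ time finds a closest ultrametric with probability at least $2/3$ in any of the following variants of Definition 2:*

1. *The degree is unrestricted, while $M=1$, $B=2$, and $\varepsilon=1/2$.*
2. *Neither (tails) nor (growth) is required, while $\Delta=2$ and $\varepsilon=1/2$.*
3. *Condition (center) is weakened to $\Pr[\eta_{xy}\ne0]\le1/2+n^{-1/9}$, while $M=1$, $U\equiv1$, $\eta_{xy}\in\{0,1\}$, and there is no adversary.*

*Proof.* Computing the Cluster Editing optimum $\mathrm{ce}(G)$ is NP-hard for graphs $G$ of maximum degree six [17]. Let $G$ have $m$ vertices. For each variant, we sample in polynomial time an instance whose optimal cost determines $\mathrm{ce}(G)$ with probability $1-o(1)$.

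*Variant 1.* Take a pool of $m$ elements for each vertex of $G$, let $U\equiv2$, and lower each distance to 1 with probability $1/4$. The adversary processes the vertices in order. For each vertex, it picks an element of its pool that has distance 1 to the elements already picked for its neighbors. This fails at some vertex with probability at most $m(1-4^{-6})^m=o(1)$. The adversary then restores all pairs that do not represent edges of $G$. The pairs at distance 1 now form $G$ plus isolated vertices, so the optimal cost is $\mathrm{ce}(G)$.

*Variant 2.* Number the same elements $1,\dots,n$, and let $U(i,j):=n^3+\max\{i,j\}-1$ and $M:=n^3+n-2$. This ultrametric has degree 2. Lower each distance to 1 with probability $1/4$, and use the same adversary. The cost of a solution is the sum over $t$ of the edit distance between its $t$-clustering and the graph of pairs with $D\le t$. For $t\le n^3$, this graph is $G$ plus isolated vertices. The other levels cost less than $n^3$ in total. Hence $\mathrm{ce}(G)=\lfloor\mathrm{opt}/n^3\rfloor$.

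*Variant 3.* Replace each vertex by a group of $q:=m^8$ elements, so that $n=m^9$. Distances inside a group stay 1. A distance between two groups is raised to 2 with probability $(1-1/m)/2$ if the two vertices are adjacent, and with probability $(1+1/m)/2$ otherwise.

Minimizing the cost means maximizing the *score*, the sum of $a^1_{xy}\in\{\pm1\}$ over all pairs inside clusters. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every partition has a score within $n^{1.5}\ln n=o(m^{15})$ of its expected score.

Some partition of maximum expected score splits no group. To see this, independently choose a uniformly random representative of each group, and move the whole group to its cluster. On average, this preserves the expected score between groups, and it cannot lower the score inside groups. The maximum expected score is therefore
$$m\binom q2+m^{15}\big(|E(G)|-\mathrm{ce}(G)\big),$$
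and rounding recovers $\mathrm{ce}(G)$. □

## 5. Conclusion

For trees of bounded degree, the explosion observed at $k\approx n$ in [16] is not inherent in the problem. Under the noise conditions of Definition 2, a closest ultrametric can be computed and proved optimal in expected polynomial time when $k$ is quadratic. For $\ell_1$, this holds for every constant one-sided error probability below $1/2$.

The result is asymptotic. We have neither optimized the exponents nor implemented the algorithm. Rule 1 is correct on all inputs, however, so it can be combined with any heuristic that supplies a set $C$ and a bound $k$.

Our analysis also relies on integer levels, and it remains open whether a similar result holds for real-valued ultrametrics or for additive trees. Finally, the hard trees in Variant 2 have tiny clusters of huge diameter. It would be interesting to know whether errors of arbitrary size can be tolerated whenever the diameter of each cluster is at most linear in its number of elements.
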